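# Possibly Informative Interventions for Structural Causal Bandits with Unobserved Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structural causal bandit, a learner who knows the causal graph intervenes repeatedly on a system with hidden confounders. Wei, Elahi, Ghasemi and Kocaoglu bound the regret of an algorithm that plays only possibly optimal minimal intervention sets (POMISs), and they prove a lower bound for policies restricted in this way. We show that other interventions can beat that lower bound, and we determine which ones are needed. For every graph whose confounded components are bidirected cliques, a reachability condition defines the *possibly informative* minimal intervention sets. An anytime algorithm built on them has a logarithmic regret coefficient that never exceeds the POMIS lower bound. It is within a gap-free factor of the best coefficient over all interventions, and these sets form the unique smallest collection with that property. On an open set of models with $n$ binary variables, the coefficient is below $8$, while every uniformly good POMIS policy has coefficient $\Omega(2^n)$.

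## 1 Introduction

An experiment on a running system earns a reward and also produces evidence. Causal bandits [9] study the tension between the two when experiments are interventions on a known causal graph. Since there are exponentially many interventions, a basic question is which of them the learner can ignore.

Lee and Bareinboim [13] answered this question for rewards. They discard interventions that fix variables with no remaining influence on the reward, which leaves the minimal intervention sets (MISs). They then discard the MISs that are dominated in every model, which leaves the POMISs. This reduction has been carried over to non-manipulable variables [14], unknown graphs [5] and information-directed sampling [6].

The closest work is that of Wei et al. [21]. Their Theorem 1 is a lower bound $C(\mathcal P,\mathcal G)\ln T$ for policies that play POMISs. Their main result, Theorem 2, bounds the regret of the algorithm SCM-AAM with a coefficient that is at least as large. General methods attain the Graves–Lai coefficient [7] of a *given* action set under regularity conditions [2, 4, 19, 20]. On POMISs, the most they can do is reach the lower bound for that action set. The analyses in [4, 20] also assume a unique optimal action, which typically fails once non-minimal interventions are admitted.

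It is known that an action can be worth playing only for its information [11, 15]. Sawarni et al. [16] explore outside the target set of interventions to reduce simple regret, where exploration carries no charge. We are not aware of a characterization of the interventions needed for instance-dependent cumulative regret.

This paper gives one for the model parameterized in [21], in which each confounded component has one arbitrary hidden variable. Our contributions are as follows.

- We define the possibly informative MISs (PIMISs) and give an algorithm that uses them. Its coefficient is at most the lower bound of [21], and within a gap-free factor of the optimum over all interventions (Theorem 3). No unique optimal intervention is assumed.
- We prove that no PIMIS can be omitted. Omitting one causes linear regret, or turns a bounded coefficient into one of order $1/\Delta_{\min}$ (Theorem 4).
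- We show that the gain over every POMIS policy can be exponential in the number of variables, on an open set of models satisfying the assumptions of [21] (Theorem 6).

## 2 Problem Statement and Background

Bold letters denote sets of variables. For a set $\mathbf D$, its *border* $\partial\mathbf D$ consists of the parents of its members that lie outside $\mathbf D$.

### 2.1 Structural Causal Model

Let $\mathcal G$ be an acyclic graph on $\mathbf V$ with directed and bidirected edges. Each variable has a finite domain, and $\Omega(\mathbf V)$ is the product of the domains. A structural causal model (SCM) computes each variable from its parents and from independent exogenous variables. Two variables may share an exogenous input only if a bidirected edge joins them.

The *c-components* are the connected components of the bidirected part of $\mathcal G$. Their number is $n_c$.

**Assumption 1.** Every c-component is a bidirected clique.

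Under Assumption 1, each c-component $\mathbf C$ has a single arbitrary exogenous variable $U_{\mathbf C}$. This is the model described by [21, Definition 2], and it includes all three experimental graphs of that paper. Theorem 1 and Proposition 2 below do not need the assumption.

### 2.2 Causal Bandit Problem with Confounders

The reward variable $Y$ takes values in $[0,1]$. An *arm* is an intervention $do(\mathbf S=\mathbf s)$ with $\mathbf S\subseteq\mathbf V\setminus\{Y\}$. It *touches* the variables in $\mathbf S$. Let $\mathcal A$ be the set of all arms.

Playing $a$ reveals a sample of $\mathbf V$ from the interventional law $P_a$. An *instance* is the tuple $\mathcal P=\langle P_a\rangle_{a\in\mathcal A}$ of an SCM on $\mathcal G$, and $\mathcal M$ is the set of instances.

Every instance is generated by an SCM whose exogenous domains have size bounded in terms of $\mathcal G$ and $\Omega(\mathbf V)$ [22]. Hence $\mathcal M$ is a finite union of polynomial images of products of simplices. In particular, it is compact and semialgebraic.

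Write $\mu_a$ for the mean reward, $\mu_*=\max_a\mu_a$, and $\Delta_a=\mu_*-\mu_a$. The smallest positive gap is $\Delta_{\min}$. Primes denote the same quantities for another instance $\mathcal P'$. If $N_T(a)$ counts the plays of $a$ in $T$ rounds, the regret is
$$R_T(\mathcal P)=\sum_a\mathbb E[N_T(a)]\,\Delta_a .$$

## 3 Possibly Informative Intervention Sets

### 3.1 Live Sets and Territories

A set $\mathbf L\ni Y$ is *live* if each of its members has a directed path to $Y$ inside $\mathbf L$. The live set of an arm consists of the variables that have an untouched directed path to $Y$. If this set is $\mathbf L$, the arm touches all of $\partial\mathbf L$, and its reward law depends only on the values it assigns there. We call $\partial\mathbf L$ the *MIS of the arm*.

A *link* is an ordered pair $(X,X')$ with $X\to X'$ or $X\leftrightarrow X'$. A subset of $\mathbf L$ is *closed in $\mathbf L$* if it contains $Y$ and no link inside $\mathbf L$ leaves it. Closed subsets are live.

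Let $\mathbf T(\mathbf L)$ be the smallest closed subset, that is, the set reachable from $Y$ by links inside $\mathbf L$. A live set with $\mathbf T(\mathbf L)=\mathbf L$ is a *territory*. Every set $\mathbf T(\mathbf L)$ is a territory. Taking $\mathbf L$ to be $Y$ with all its ancestors gives the largest territory, $\mathbf T_0$.

In this language, Lee and Bareinboim [13] prove three facts:

- The MISs are the borders of live sets.
- The POMISs are the borders of territories.
- In every instance, $\mu_*$ is attained on the set $\mathcal I$ of arms whose touched set is a POMIS.

### 3.2 The Action Set

**Definition 1 (PIMIS).** A live set $\mathbf L$ is *informative* if it is a territory, or if there is a variable
$$Z\in\mathbf L\cap\mathbf T_0\cap\partial\mathbf T(\mathbf L)$$
such that every member of $\mathbf L$ is reachable from $Y$ or $Z$ by links inside $\mathbf L$. The border of an informative set is a *possibly informative MIS*.

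A territory is generated by the single root $Y$. An informative set may use a second root on the border of its territory. The condition can be checked with $O(|\mathbf V|)$ graph searches.

**Definition 2.** The action set $\mathcal J$ consists of the arms whose touched set is $\partial(\mathbf K\cup\mathbf D)$, where $\mathbf K$ is informative, $\mathbf D$ is a subset of one c-component, and $\mathbf D\cap\partial\mathbf K=\emptyset$.

Such an arm has MIS $\partial\mathbf K$. Its other assignments run an experiment on $\mathbf D$ without affecting the reward. Taking $\mathbf D=\emptyset$ shows that $\mathcal I\subseteq\mathcal J$.

## 4 An Asymptotic Regret Lower Bound

A policy is *uniformly good* if $R_T(\mathcal P)=o(T^\alpha)$ for all $\mathcal P\in\mathcal M$ and $\alpha>0$. Fix an action set $\mathcal S$ with $\mathcal I\subseteq\mathcal S\subseteq\mathcal A$. Let $\mathcal S_*$ and $\mathcal S_-$ be its optimal and suboptimal arms, and put
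$$\Lambda_{\mathcal S}=\{\mathcal P'\in\mathcal M:\ P'_a=P_a\text{ for all }a\in\mathcal S_*,\ \ \mu'_*>\mu_*\}.$$
A vector $\eta\in[0,\infty)^{\mathcal S_-}$ is *feasible* if
$$\sum_{a\in\mathcal S_-}\eta_a\,\mathrm{KL}(P_a\|P'_a)\ge1\qquad\text{for all }\mathcal P'\in\Lambda_{\mathcal S},\tag{1}$$
with $0\cdot\infty=0$. Its *cost* is $\sum_a\eta_a\Delta_a$. Let $C_{\mathcal S}(\mathcal P)$ be the infimum of the costs of feasible vectors.

**Theorem 1.** Every uniformly good policy that plays only arms of $\mathcal S$ satisfies
$$\liminf_{T\to\infty}R_T(\mathcal P)/\ln T\ge C_{\mathcal S}(\mathcal P).$$

This is the Graves–Lai bound [7]. Appendix A proves it in the present setting.

The feasible set is convex and closed under increasing coordinates. By Pinsker's inequality,
$$\mathrm{KL}(P_a\|P'_a)\ge2(\mu_a-\mu'_a)^2.\tag{2}$$
So the weight $1/(2\Delta_a^2)$, which costs $1/(2\Delta_a)$, handles every alternative with $\mu'_a>\mu_*$. In particular $C_{\mathcal S}$ is finite. Enlarging $\mathcal S$ adds variables and removes constraints, so $C_{\mathcal A}\le C_{\mathcal J}\le C_{\mathcal I}$.

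**Remark 1.** The model space of [21] contains the restriction of $\mathcal M$ to $\mathcal I$. Therefore $C_{\mathcal I}\le C(\mathcal P,\mathcal G)$, with equality under Assumption 1.

The coefficient in [21, Theorem 2] is also at least $C_{\mathcal I}$. In the notation of that theorem, the definition of $\zeta$ makes $\eta$ feasible whenever $\eta_a>\zeta_a+\frac\epsilon2\sum_b\zeta_b$ for all $a$. Hence $C_{\mathcal I}\le\sum_a\zeta_a(\Delta_a+\epsilon|\mathcal I|/2)$.

## 5 SCM-based Causal Bandit Algorithm

Algorithm 1 combines two established ideas: estimating the optimal allocation [2, 7], and testing before committing [4, 11]. It samples all apparently optimal arms heavily, because arms with equal rewards can reveal different mechanisms. Its test tolerates a slowly vanishing gap, which handles ambiguous instances of the kind studied in [10].

Only the samples from Steps 1–4 are recorded. We write $N(a)$, $\bar P_a$ and $\bar\Delta_a$ for the current recorded count, empirical law and empirical gap.

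**Algorithm 1: SCM-based Informative Allocation Matching (SCM-IAM)**

The input is an action set $\mathcal S\supseteq\mathcal I$. For each epoch $k=3,4,\dots$, put $\gamma_k=1/\ln k$ and do the following.

1. *Forced exploration.* Play each arm until $N(a)\ge\sqrt k$. Set $\mathcal F=\{a:\bar\Delta_a\le2k^{-1/6}\}$.
2. *Probing.* Play each $a\in\mathcal F$ until $N(a)\ge k^3$.
3. *Allocation matching.* Let
$$\Lambda_k=\{\mathcal P'\in\mathcal M:\ \|P'_a-\bar P_a\|_1\le1/k\text{ and }\Delta'_a\ge\gamma_k\text{ for all }a\in\mathcal F\}.$$
Consider the vectors $\eta\in[0,k]^{\mathcal S}$ that vanish on $\mathcal F$ and satisfy $\sum_a\eta_a\mathrm{KL}(\bar P_a\|P'_a)\ge1$ on $\Lambda_k$. Let $\eta^k$ minimize $\sum_a\eta_a\bar\Delta_a$ among them to within $1/k$, with $\eta^k=0$ if there are none. Play each $a$ until its total number of Step 3 plays is $\lceil\sum_{j\le k}\eta^j_a\rceil$.
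4. *Testing.* Using the current data, let
$$\mathcal M_k=\Big\{\mathcal P'\in\mathcal M:\sum_aN(a)\,\mathrm{KL}(\bar P_a\|P'_a)\le k+\sqrt k\Big\}.$$
An arm *passes* if $\Delta'_a\le\gamma_k$ for all $\mathcal P'\in\mathcal M_k$. While no arm passes, play every arm once (a *sweep*) and update $\mathcal M_k$.
5. *Exploitation.* Play a passing arm for $\lceil e^k\rceil$ rounds.

## 6 Finite Time Regret Analysis

The first statement reduces the analysis to a comparison of action sets.

**Proposition 2.** For every graph, every $\mathcal S\supseteq\mathcal I$, every $\mathcal P\in\mathcal M$ and every $\kappa>0$, there is a finite $c$ such that SCM-IAM satisfies
$$R_T(\mathcal P)\le(C_{\mathcal S}(\mathcal P)+\kappa)\ln T+c\qquad\text{for all }T.$$

Together with Theorem 1, this shows that $C_{\mathcal A}$ is the best coefficient available to any uniformly good policy.

Let $p(\mathcal P)$ be the smallest nonzero probability that any arm gives to a configuration of $\mathbf C\cup\partial\mathbf C$, over all c-components $\mathbf C$. This quantity is local and does not involve the gaps.

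**Theorem 3.** Under Assumption 1, for every $\mathcal P\in\mathcal M$ and $\kappa>0$, there is a finite $c$ such that SCM-IAM on $\mathcal J$ satisfies
$$R_T(\mathcal P)\le(C_{\mathcal J}(\mathcal P)+\kappa)\ln T+c\qquad\text{for all }T,$$
where
$$C_{\mathcal J}(\mathcal P)\le\min\Big\{C_{\mathcal I}(\mathcal P),\ \frac{n_c}{p(\mathcal P)^2}\,C_{\mathcal A}(\mathcal P)\Big\}.$$

The next theorem shows that every set in Definition 1 is needed for such a guarantee.

**Theorem 4.** Suppose Assumption 1 holds and $\mathbf L$ is informative. For a suitable choice of finite domains, the following holds for policies that never play an arm with MIS $\partial\mathbf L$, even if they may play all other arms.

(a) If $\mathbf L$ is a territory, there is an instance on which every such policy has linear regret.

(b) Otherwise, there are $c_0>0$ and instances $\mathcal P^\varepsilon$, $0<\varepsilon\le1/8$, with $p(\mathcal P^\varepsilon)\ge c_0$ and $C_{\mathcal A}(\mathcal P^\varepsilon)\le1/c_0$, on which every such uniformly good policy has
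$$\liminf_{T\to\infty}R_T(\mathcal P^\varepsilon)/\ln T\ge c_0/\varepsilon .$$

In (b), $\Delta_{\min}$ is proportional to $\varepsilon$. By (2), the loss therefore has the largest possible order.

Call a collection of MISs *adequate* if, for every choice of finite domains, there is a uniformly good policy with two properties:

- It plays only arms whose MIS is in the collection.
- For each $p_0>0$ there is a finite $\phi(p_0)$ such that $\limsup_TR_T(\mathcal P)/\ln T\le\phi(p_0)\,C_{\mathcal A}(\mathcal P)$ whenever $p(\mathcal P)\ge p_0$.

Theorems 3 and 4 immediately give the counterpart for regret of the characterization in [13].

**Corollary 5.** Under Assumption 1, a collection of MISs is adequate if and only if it contains every PIMIS.

**Remark 2.** Every PIMIS is a POMIS exactly when $\mathbf T_0$ lies in the c-component of $Y$. In that case informative sets, being subsets of $\mathbf T_0$, are territories. Otherwise, take a directed path to $Y$ from a member of $\mathbf T_0$ outside that component. Its tail, starting at its last variable outside the component, is informative and is not a territory.

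## 7 Examples

**The front-door graph.** Take $X\to M\to Y$ and $X\leftrightarrow Y$. The POMISs are $\emptyset$ and $\{M\}$, and $\{X\}$ is a further PIMIS. Let
$$X=U,\qquad M=X\oplus\xi,\qquad Y=M\oplus U,$$
where $U$ is a fair bit and $\xi$ is an independent bit of mean $1/2-\varepsilon$.

All arms $do(x)$ and $do(m)$ are optimal. They determine the observational law through $P(x,m,y)=P_{do(m)}(x,y)P_{do(x)}(m)$, so $C_{\mathcal J}=0$. The arms $do(m)$ alone cannot detect a change in the mean of $\xi$, so $C_{\mathcal I}$ has order $1/\varepsilon$.

**The graphs of [21].** Definition 1 gives the following sets.

| Graph | POMISs | Additional PIMISs |
|---|---|---|
| Task 1 | $\{V_1\},\{V_2\}$ | none |
| Task 2 | $\{V_1\},\{V_3\},\{V_3,V_4\}$ | $\{V_1,V_2\},\{V_1,V_4\},\{V_2,V_3\}$ |
| Task 3 | $\{V_1,V_4,V_6\},\{V_5,V_6\}$ | $\{V_3,V_4,V_6\}$ |

**An exponential gain.** The front-door example and the instances of Theorem 4(b) use tied POMIS arms. The next result has no such ties and survives small perturbations. It also shows why $\mathcal J$ contains non-minimal arms.

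**Theorem 6.** For each $n\ge7$ there are a graph on $n$ binary variables satisfying Assumption 1, and a nonempty open set of response-variable distributions, on which the following hold. The set $\mathcal I$ has a unique optimal arm, its other arms have gaps above $1/8$, and
$$C_{\mathcal J}(\mathcal P)<8,\qquad C_{\mathcal I}(\mathcal P)=C(\mathcal P,\mathcal G)\ge\frac{2^{n-3}-9}{19}.$$
The lower bound persists if $\mathcal I$ is enlarged to all arms whose touched set is an MIS.

## 8 Conclusion

The POMISs locate the best reward, but the cheapest evidence about that reward may come from other interventions. When c-components are cliques, the PIMISs are exactly the sets needed to stay within a gap-free factor of optimal regret.

The corresponding characterization for other c-components remains open. As in [21], the additive constant in the regret bound is not explicit. We make no claim that SCM-IAM is computationally efficient.

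## References

[1] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[2] R. Combes, S. Magureanu, and A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.

[3] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[4] K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326.

[5] M. Q. Elahi, M. Ghasemi, and M. Kocaoglu. Partial structure discovery is sufficient for no-regret learning in causal bandits. arXiv:2411.04054.

[6] M. Q. Elahi, M. Kocaoglu, and M. Ghasemi. Information-directed sampling for causal bandits. arXiv:2607.15577.

[7] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 35(3):715–743, 1997.

[8] C. Kang and J. Tian. Inequality constraints in causal models with hidden variables. *UAI*, 2006.

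[9] F. Lattimore, T. Lattimore, and M. D. Reid. Causal bandits: Learning good interventions via causal inference. *NeurIPS*, 2016.

[10] T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. *NeurIPS*, 2014.

[11] T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

[12] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[13] S. Lee and E. Bareinboim. Structural causal bandits: Where to intervene? *NeurIPS*, 2018.

[14] S. Lee and E. Bareinboim. Structural causal bandits with non-manipulable variables. *AAAI*, 2019.

[15] D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 66(1):230–252, 2018.

[16] A. Sawarni, R. Madhavan, G. Sinha, and S. Barman. Learning good interventions in causal graphs via covering. arXiv:2305.04638.

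[17] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[18] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

[19] B. P. G. Van Parys and N. Golrezaei. Optimal learning for structured bandits. arXiv:2007.07302.

[20] A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. arXiv:2304.12466.

[21] L. Wei, M. Q. Elahi, M. Ghasemi, and M. Kocaoglu. Approximate allocation matching for structural causal bandits with unobserved confounders. *NeurIPS*, 2023.

[22] J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

# Appendices

## A Proof of the Asymptotic Regret Lower Bound in Theorem 1

We may assume that $\mathcal S_-\ne\emptyset$ and that the lower limit is finite. Choose horizons along which it is attained and $\mathbb E[N_T(a)]/\ln T\to\eta_a$ for each $a\in\mathcal S_-$.

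Fix $\mathcal P'\in\Lambda_{\mathcal S}$. Every arm of $\mathcal S_*$ is suboptimal in $\mathcal P'$. Let $E$ be the event that these arms are played fewer than $T/2$ times in total. Uniform goodness gives $\mathbb P(E)+\mathbb P'(E^c)=o(T^{\alpha-1})$ for every $\alpha>0$. The Bretagnolle–Huber inequality and the divergence decomposition [12, Chapters 14–15] give
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12\exp\Big(-\sum_{a\in\mathcal S_-}\mathbb E[N_T(a)]\,\mathrm{KL}(P_a\|P'_a)\Big).$$

If all the divergences are finite, $\eta$ therefore satisfies (1) at $\mathcal P'$. If one is infinite, $\eta+\delta\mathbf 1$ does so for every $\delta>0$. Hence $\eta+\delta\mathbf 1$ is feasible, and letting $\delta\to0$ finishes the proof. ∎

## B Finite Time Regret Analysis of SCM-IAM in Proposition 2

Assume $\mathcal S_-\ne\emptyset$, since otherwise the regret is zero. Write $C=C_{\mathcal S}(\mathcal P)$. "For large $k$" always refers to a deterministic threshold.

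### B.1 Sample Counts and Concentration

If $N(a)\ge k^3$ and $\mathcal P'\in\mathcal M_k$, Pinsker's inequality gives
$$\|\bar P_a-P'_a\|_1\le2/k.\tag{3}$$
When this holds for all arms, the empirically best arm has $\Delta'_a\le2/k\le\gamma_k$, so it passes. Thus at most $k^3$ sweeps occur up to the end of epoch $k$. Steps 1–2 contribute at most $k^3$ plays per arm, and so does Step 3. Hence $N(a)\le3k^3$ throughout epoch $k$.

Generate the recorded samples of each arm in advance as an i.i.d. sequence. Let $\bar P_{a,m}$ be the empirical law of the first $m$ samples. Hoeffding's inequality and a union bound over subsets give
$$\mathbb P\big(\|\bar P_{a,m}-P_a\|_1>m^{-1/3}\big)\le2^{|\Omega(\mathbf V)|}e^{-m^{1/3}/2}.$$
Let $\tau$ be the least positive integer such that $\|\bar P_{a,m}-P_a\|_1\le m^{-1/3}$ for all $a$ and all $m\ge\tau$. All moments of $\tau$ are finite.

Call epoch $k$ *accurate* if $k\ge\tau^2$. In an accurate epoch, all empirical laws have error at most $k^{-1/6}$ after Step 1. Those of $\mathcal F$ have error at most $1/k$ after Step 2. For large accurate $k$ we have $\mathcal F=\mathcal S_*$.

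### B.2 Supporting Lemmas

We use the Łojasiewicz inequality [1, Corollary 2.6.7]. It states that if $g,h$ are continuous semialgebraic functions on a compact semialgebraic set, and $h=0$ implies $g=0$, then $|g|^r\le c|h|$ for some positive $r$ and $c$.

**Lemma 7.** Let $\eta$ be feasible and $\theta<1$. For large $k$, suppose that laws $\bar P_a$ and an instance $\mathcal P'$ satisfy
$$\max_{a\in\mathcal S}\|\bar P_a-P_a\|_1\le k^{-1/6},\qquad\sum_{a\in\mathcal S_-}\eta_a\mathrm{KL}(\bar P_a\|P'_a)\le\theta,\qquad\max_{a\in\mathcal S_*}\|P'_a-P_a\|_1\le\frac3k.$$
Then $\Delta'_a<\gamma_k$ for all $a\in\mathcal S_*$.

*Proof.* Suppose there are counterexamples with $k\to\infty$. Pass to a subsequence along which the instances converge to some $\mathcal P^\infty\in\mathcal M$.

Put $I(\mathcal P')=\sum_a\eta_a\mathrm{KL}(P_a\|P'_a)$. Joint lower semicontinuity of the divergence gives $I(\mathcal P^\infty)\le\theta$. The function $I$ is continuous into $[0,\infty]$, so $I<1$ on the intersection of $\mathcal M$ with some closed ball around $\mathcal P^\infty$. By feasibility, this compact semialgebraic set is disjoint from $\Lambda_{\mathcal S}$.

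On this set, let $g=\max_{a\in\mathcal S_*}\Delta'_a$ and $h=\max_{a\in\mathcal S_*}\|P'_a-P_a\|_1$. Then $h=0$ implies $g=0$. The Łojasiewicz inequality, applied to the counterexamples, gives $(\ln k)^{-r}\le3c/k$. This is false for large $k$. ∎

**Lemma 8.** Fix $\delta>0$. In every large accurate epoch, $\eta^k$ has cost at most $C+\delta$, and $\eta^k+\delta\mathbf 1$ is feasible.

*Proof.* Choose a feasible $\eta$ and $\theta\in(0,1)$ such that $\eta/\theta$ has cost below $C+\delta/2$. Each $\mathcal P'\in\Lambda_k$ is within $2/k$ of $\mathcal P$ on $\mathcal S_*$ and violates the conclusion of Lemma 7. Hence $\sum_a\eta_a\mathrm{KL}(\bar P_a\|P'_a)>\theta$, and $\eta/\theta$ is admissible in Step 3 for large $k$. Since $\bar\Delta_a/\Delta_a\to1$ uniformly over accurate epochs for $a\in\mathcal S_-$, the cost bound follows. In particular, the vectors $\eta^k$ are bounded.

Suppose the second claim fails along a sequence of realizations of accurate epochs with $k\to\infty$. Pass to a subsequence with $\eta^k\to\eta^\infty$. Then $\eta^\infty+\frac\delta2\mathbf 1$ violates (1) at some $\mathcal P'\in\Lambda_{\mathcal S}$. In particular, all the divergences $\mathrm{KL}(P_a\|P'_a)$ are finite.

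This $\mathcal P'$ belongs to $\Lambda_k$ for large $k$. Since $\bar P_a\ll P_a\ll P'_a$, we also have $\mathrm{KL}(\bar P_a\|P'_a)\to\mathrm{KL}(P_a\|P'_a)$. The constraint in Step 3 then shows that $\eta^\infty$ satisfies (1) at $\mathcal P'$, a contradiction. ∎

### B.3 Main Proof of Proposition 2

Fix $\delta>0$. Let $k_0=O(1+\tau^2)$ be an index from which Lemma 8 applies. From then on, all coordinates of $\eta^k$ are at most $B=(C+\delta)/\Delta_{\min}$.

**Sweeps.** For $k\ge k_0$, let $\bar\eta$ be the average of $\eta^{k_0},\dots,\eta^k$. Round each coordinate of $\bar\eta+\delta\mathbf 1$ up to a multiple of $\delta$, and call the result $\hat\eta$. By convexity, $\hat\eta$ is feasible. It belongs to a fixed finite set.

Step 3 has played each $a\in\mathcal S_-$ at least $k\bar\eta_a-k_0B$ times. Suppose that $k\ge k_0B/\delta$ and that at least $4\delta k$ sweeps have occurred in total. Then
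$$N(a)\ge k(\hat\eta_a+\delta)\ge(1+\delta')k\hat\eta_a,\qquad\delta'=\frac{\delta}{B+2\delta}.$$
For large $k$, every $\mathcal P'\in\mathcal M_k$ therefore satisfies
$$\sum_a\hat\eta_a\mathrm{KL}(\bar P_a\|P'_a)\le\frac{1+\delta'/2}{1+\delta'}<1.$$
By (3), it is also within $3/k$ of $\mathcal P$ on $\mathcal S_*$. Lemma 7, applied to the finitely many possible $\hat\eta$, shows that the optimal arms pass.

So there is $k_1=O(1+\tau^2)$, with $k_1\ge k_0$, such that in an epoch $k\ge k_1$ a sweep starts only if fewer than $4\delta k$ sweeps have occurred.

**Exploration.** Only epochs up to $\bar k=\lfloor\ln T\rfloor+3$ start by time $T$. Before epoch $k_1$, Steps 1–4 cost at most $3|\mathcal S|k_1^3$, which has finite expectation. Afterwards Step 2 costs nothing, and Steps 1, 3 and 4 together cost at most
$$|\mathcal S|\big(\sqrt{\bar k}+1\big)+\big((C+\delta)\bar k+|\mathcal S|\big)+|\mathcal S|(4\delta\bar k+1).$$

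**Exploitation.** If $\gamma_k<\Delta_{\min}$ and $\mathcal P\in\mathcal M_k$, every passing arm is optimal.

Fix a table of outcome counts for all arms. By the method of types [3, Chapter 11], the initial segments of the sample sequences realize it with probability at most $\exp(-\sum_aN(a)\mathrm{KL}(\bar P_a\|P_a))$. Summing over the possible tables gives, at the end of Step 4,
$$\mathbb P(\mathcal P\notin\mathcal M_k)\le(3k^3+1)^{|\mathcal S||\Omega(\mathbf V)|}\,e^{-k-\sqrt k}.$$
This remains summable after multiplication by $\lceil e^k\rceil$. So Step 5 has bounded total expected regret.

Taking $\delta$ small in terms of $\kappa$ completes the proof. ∎

## C Proof of Theorem 3

### C.1 Divergence Decomposition

For $\mathbf D\subseteq\mathbf V$, let $Q[\mathbf D](\mathbf v)$ be the probability that the structural equations of all members of $\mathbf D$ hold at $\mathbf v$. It depends only on the coordinates in $\mathbf D\cup\partial\mathbf D$. The definition gives the factorization of [18] and the monotonicity used in [8]:
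$$Q[\mathbf D]=\prod_{\mathbf C}Q[\mathbf D\cap\mathbf C],\qquad Q[\mathbf D]\le Q[\mathbf D_1]\quad\text{for }\mathbf D_1\subseteq\mathbf D.\tag{4}$$

Fix a topological order, and let $\mathbf W$ be the untouched set of an arm $a$. Under $a$, an initial segment of values consistent with $a$ has probability $Q$ of its untouched part. Hence, for $Z\in\mathbf D=\mathbf W\cap\mathbf C$,
$$P_a(v_Z\mid\mathbf v_{<Z})=Q[\mathbf D_{\le Z}](\mathbf v)\big/Q[\mathbf D_{<Z}](\mathbf v)\tag{5}$$
whenever the conditioning event has positive probability.

Given $\mathcal P'$ and a configuration with $Q[\mathbf D](\mathbf v)>0$, let $g_{\mathbf D}(\mathbf v)$ be the sum over $Z\in\mathbf D$ of the divergences between the kernels (5) of $\mathcal P$ and $\mathcal P'$. Set $g_{\mathbf D}(\mathbf v)=\infty$ if $Q'[\mathbf D](\mathbf v)=0$. This nonnegative function depends only on $\mathbf D\cup\partial\mathbf D$. The chain rule gives
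$$\mathrm{KL}(P_a\|P'_a)=\sum_{\mathbf C}\mathbb E_{P_a}[g_{\mathbf W\cap\mathbf C}].\tag{6}$$

### C.2 Supporting Lemma (Simulation of One Component)

**Lemma 9.** Let $a$ be an arm with untouched set $\mathbf W$, and let $\mathbf C$ be a c-component meeting $\mathbf T_0$. There is a probability distribution $\nu_{a,\mathbf C}$ on $\mathcal J$ such that, for all $\mathcal P'$,
$$\sum_b\nu_{a,\mathbf C}(b)\Delta_b=\Delta_a,\qquad\sum_b\nu_{a,\mathbf C}(b)\,\mathrm{KL}(P_b\|P'_b)\ge p(\mathcal P)^2\,\mathbb E_{P_a}[g_{\mathbf W\cap\mathbf C}].$$

*Proof.* Let $\mathbf L$ be the live set of $a$, and put $\mathbf D=\mathbf W\cap\mathbf C$.

**Choice of arms.** If $\mathbf D\cap\partial\mathbf T(\mathbf L)=\emptyset$, take $\mathbf K=\mathbf T(\mathbf L)$.

Otherwise, choose $Z$ in this intersection. It is untouched and has a child in $\mathbf L$, so $Z\in\mathbf L$. Since $\mathbf C$ is a clique meeting $\mathbf T_0$, also $Z\in\mathbf T_0$. Let $\mathbf K$ be the set reachable from $Y$ or $Z$ inside $\mathbf L$. Then $\mathbf T(\mathbf K)=\mathbf T(\mathbf L)$, so $\mathbf K$ is informative. It contains $\mathbf C\cap\mathbf L$, and every untouched member of $\partial\mathbf K$ lies in $\mathbf L$. Therefore $\mathbf D\cap\partial\mathbf K=\emptyset$.

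In both cases $\mathbf K$ is informative and closed in $\mathbf L$, and its border avoids $\mathbf D$. Put $\mathbf H=\mathbf K\cup\mathbf D$. Draw $\tilde{\mathbf V}\sim P_a$, and let $b$ set $\partial\mathbf H$ to the values in $\tilde{\mathbf V}$. Then $b\in\mathcal J$. Let $\nu_{a,\mathbf C}$ be its law.

**Cost.** Let $U$ collect the exogenous variables of the components that meet $\mathbf K$, and let $\beta$ denote the value of $\partial\mathbf K$. Since $\mathbf K$ is closed, the variables of $\mathbf L\setminus\mathbf K$ have no parent in $\mathbf K$ and share no component with it. Thus $\beta$ is independent of $U$ under $a$.

Given $\beta$, the law of $\mathbf K$ under $a$ is therefore its law under $do(\partial\mathbf K=\beta)$. Since $\partial\mathbf K\subseteq\partial\mathbf H$, the first identity follows.

**Information.** Fix a configuration $x$ of $\mathbf D\cup\partial\mathbf D$ with $P_a(x)>0$, and put $r(\beta)=P_a(x\mid\beta)$. Draw $b$ and play it with fresh exogenous variables. The configuration $x$ occurs if all of the following hold:

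1. $\tilde{\mathbf V}$ agrees with $x$ on $\partial\mathbf D\setminus\mathbf K$.
2. The new values of $\mathbf K$ agree with $x$ on their common coordinates.
3. The equations of $\mathbf D$ hold at $x$ with the fresh exogenous variables.

Condition on the value $\beta$ in $\tilde{\mathbf V}$. Event 1 has probability at least $r(\beta)$ and is independent of events 2 and 3.

If $\mathbf C$ meets $\mathbf K$, events 2 and 3 depend only on $U$ and $\beta$. Under $a$, the same conditions on $(U,\beta)$ are implied by the occurrence of $x$. Since $U$ and $\beta$ are independent there, the two events have joint probability at least $r(\beta)$.

If $\mathbf C$ does not meet $\mathbf K$, the same argument gives probability at least $r(\beta)$ for event 2. Event 3 is then independent of it and has probability $Q[\mathbf D](x)\ge P_a(x)$.

In both cases, Jensen's inequality gives
$$\sum_b\nu_{a,\mathbf C}(b)P_b(x)\ge P_a(x)\,\mathbb E[r(\beta)^2]\ge P_a(x)^3\ge p(\mathcal P)^2P_a(x).\tag{7}$$

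In every model, the law of $\mathbf H$ under $b$ is unchanged if all remaining variables outside $\mathbf H$ are also fixed. Moreover $\mathbf H\cap\mathbf C=\mathbf D$. Data processing and (6) thus give $\mathrm{KL}(P_b\|P'_b)\ge\mathbb E_{P_b}[g_{\mathbf D}]$. Multiplying (7) by $g_{\mathbf D}(x)$ and summing over $x$ proves the second claim. ∎

### C.3 Main Proof of Theorem 3

By Proposition 2 and the inclusion $\mathcal I\subseteq\mathcal J$, it remains to compare $C_{\mathcal J}$ with $C_{\mathcal A}$. Write $p=p(\mathcal P)$. All sums over $\mathbf C$ below run over the components that meet $\mathbf T_0$.

Given $\eta$ feasible for $\mathcal A$, put
$$\tilde\eta_b=p^{-2}\sum_a\eta_a\sum_{\mathbf C}\nu_{a,\mathbf C}(b).$$
By Lemma 9, its cost is at most $n_cp^{-2}$ times the cost of $\eta$. We show that it is feasible for $\mathcal J$.

Let $\mathcal P'\in\Lambda_{\mathcal J}$. Form an instance $\mathcal P''$ by using the equations and exogenous variables of $\mathcal P'$ on the components that meet $\mathbf T_0$, and those of $\mathcal P$ elsewhere. By (6) and Lemma 9, every $a\in\mathcal A$ satisfies
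$$\mathrm{KL}(P_a\|P''_a)\le p^{-2}\sum_{\mathbf C}\sum_b\nu_{a,\mathbf C}(b)\,\mathrm{KL}(P_b\|P'_b).\tag{8}$$

If $a$ is optimal, each $\nu_{a,\mathbf C}$ is supported on optimal arms. The right side of (8) then vanishes, so $P''_a=P_a$. All territories lie in $\mathbf T_0$, so the arms of $\mathcal I$ have the same means in $\mathcal P''$ and $\mathcal P'$. Hence $\mathcal P''\in\Lambda_{\mathcal A}$.

Multiplying (8) by $\eta_a$ and summing gives $\sum_b\tilde\eta_b\mathrm{KL}(P_b\|P'_b)\ge1$. Optimal arms $b$ contribute zero to this sum, so $\tilde\eta$ is feasible. ∎

## D Proof of Theorem 4

### D.1 Messages and Checksums

The construction extends the parity models of [13, 17]. Each $U_{\mathbf C}$ is a finite string of independent bits, fair unless stated otherwise. Variables other than $Y$ are bit strings, to which we add coordinates as needed.

To *send* a bit along a directed path to $Y$, give each variable on the path except $Y$ a new coordinate. The first variable writes the bit, and each later one copies it. If the path is untouched, $Y$ receives the bit. Otherwise it receives a constant determined by the arm.

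A *key* for a link $(X,X')$ is a fresh exogenous bit of the component of $X$. If the link is bidirected, both ends read it directly. Otherwise $X$ writes it in a coordinate, where $X'$ reads it.

For a territory $\mathbf T$, fix for each member a directed path to $Y$ inside $\mathbf T$. Give each link in $\mathbf T$ a key, and let both ends send their copies. The *checksum* is the sum modulo 2 of all the copies received. It is zero if $\mathbf T$ is untouched.

If $\mathbf T$ is touched, some member has a touched path, while $Y$ does not. By reachability, some link leads from a variable with an untouched path to one with a touched path. Its key enters the checksum exactly once. The checksum is then a fair bit, independent of all messages that do not use these keys.

Let $\sigma_{\mathbf T}\in\{0,1\}^2$ consist of two checksums with separate keys.

### D.2 Proof of Part (a)

Make each variable outside $\mathbf L$ binary, with constant equation $0$. Have the value of each member of $\partial\mathbf L$ sent by one of its children, inside $\mathbf L$. Set $Y=1$ if all these received values are $1$ and $\sigma_{\mathbf L}=0$, and set $Y=0$ otherwise.

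The arm $do(\partial\mathbf L=\mathbf 1)$ has mean $1$. Every arm with a different MIS has mean at most $1/4$. ∎

### D.3 The Instances for Part (b)

Let $Z$ be as in Definition 1, let $\mathbf C$ be its c-component, and put $\mathbf T=\mathbf T(\mathbf L)$. We have $\mathbf L\subsetneq\mathbf T_0$, so $\partial\mathbf L$ meets $\mathbf T_0$. Let $\mathbf B$ be the set of members of $\mathbf T_0$ that precede $Z$ in the topological order.

Variables outside $\mathbf T_0$ are binary, with constant equation $0$. Install $\sigma_{\mathbf T}$ and $\sigma_{\mathbf T_0}$, and add the following.

- **A coin.** The string $U_{\mathbf C}$ contains a bit $\xi$ of mean $1/2-\varepsilon$, read only by $Z$. The variable $Z$ sends $\xi$ inside $\mathbf L$. It also records all of $U_{\mathbf C}$ in coordinates that no equation reads.
- **A spare value.** The domain of $Z$ has an extra value $\star$, which its equation never produces. Children read its coordinates as zeros. A child of $Z$ in $\mathbf T$ sends the bit $\mathbb 1\{Z=\star\}$ inside $\mathbf T$.
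- **Flags.** Each member of $\partial\mathbf L\cap\mathbf T_0$ has a flag coordinate equal to a fresh fair bit. The flag of any other member of $\partial\mathbf L$ is its value. Each flag is sent by a child, inside $\mathbf L$. Let $F$ be the product of the received flags of $\partial\mathbf L\cap\mathbf B$, and put $q=2^{-|\partial\mathbf L\cap\mathbf B|}$.
- **A closure test.** Give each link in $\mathbf L$ another key. Both ends send their copies along *every* directed path to $Y$ inside $\mathbf L$. Let $\lambda=1$ if, for each link, all received copies agree, and let $\lambda=0$ otherwise.
- **A border test.** The value of each member of $\partial\mathbf T_0$ is sent by a child, inside $\mathbf T_0$. Let $\chi$ be the product of the received values.

Let $\sigma$ be the first bit of $\sigma_{\mathbf T_0}$. In terms of received bits, the reward is
$$Y=\begin{cases}\frac12\,\mathbb 1\{\sigma_{\mathbf T}=0\}&\text{if }\star\text{ is reported},\\[2pt]\lambda\cdot(\xi\oplus\sigma)&\text{if not, and all flags are }1,\\[2pt]\chi\,\mathbb 1\{\sigma_{\mathbf T_0}=0\}\,\big(F\xi+\frac{1-F}2\big)&\text{otherwise}.\end{cases}$$

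This defines $\mathcal P^\varepsilon$. The domains do not depend on $\varepsilon$. All exogenous bits have means in $[3/8,1/2]$, so $p(\mathcal P^\varepsilon)$ is bounded below.

**Lemma 10.** In $\mathcal P^\varepsilon$ we have $\mu_*=1/2$. The arms that leave $\mathbf T_0$ untouched and set $\partial\mathbf T_0$ to $\mathbf 1$ have gap $q\varepsilon$. Every other gap is zero or at least $1/8$. An optimal arm that leaves $Z$ untouched has MIS $\partial\mathbf L$.

*Proof.* Whether $\star$ is reported is determined by the arm. There are three cases.

*Case 1: $\star$ is reported.* If $\mathbf T$ is touched, the mean is $1/8$. Otherwise the mean is $1/2$, and the report is true, so $Z$ is touched.

*Case 2: $\mathbf T_0$ is untouched.* If $\partial\mathbf T_0$ is set to $\mathbf 1$, then
$$Y=F\xi+(1-F)/2,\tag{9}$$
which has mean $1/2-q\varepsilon$. Otherwise $\chi=0$. Since at least one flag is a fair bit, the mean is then at most $1/4$.

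*Case 3: $\mathbf T_0$ is touched and $\star$ is not reported.* Now $\sigma_{\mathbf T_0}$ is uniform and independent of the other quantities in the reward. Let $E$ be the event that $\lambda$ and all received flags equal $1$. The mean is at most $\frac14+\frac14\mathbb P(E)$, and it equals $1/2$ if $\mathbb P(E)=1$. The event $E$ is a system of affine equations in fair bits, so its probability is either $1$ or at most $1/2$. This proves the claims about the gaps.

An optimal arm that leaves $Z$ untouched must fall under Case 3 with $\mathbb P(E)=1$. Let $\mathbf K$ be the set of variables with an untouched directed path to $Y$ inside $\mathbf L$. If a link inside $\mathbf L$ left $\mathbf K$, the closure test would compare a fair bit with a constant. So $\mathbf K$ is closed in $\mathbf L$, and it contains $\mathbf T$.

Since $Z$ is untouched and has a child in $\mathbf T$, it lies in $\mathbf K$. Definition 1 then gives $\mathbf K=\mathbf L$. All flags are thus received faithfully, and they equal $1$ almost surely only if all of $\partial\mathbf L$ is touched. Hence the live set of the arm is $\mathbf L$. ∎

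### D.4 Proof of Part (b)

**Policies that omit $\partial\mathbf L$.** Let $\mathcal S$ consist of all arms with a different MIS. It contains $\mathcal I$, because $\mathbf L$ is not a territory.

Obtain $\mathcal P'$ by changing the mean of $\xi$ to $1/2+\varepsilon$. By Lemma 10, all arms of $\mathcal S_*$ touch $Z$, so their laws are unchanged. By (9), $\mu'_*>1/2$. Thus $\mathcal P'\in\Lambda_{\mathcal S}$.

By data processing, every arm satisfies
$$\mathrm{KL}(P_a\|P'_a)\le2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2.$$
All positive gaps are at least $q\varepsilon$. Hence $C_{\mathcal S}\ge q/(16\varepsilon)$, and Theorem 1 gives the regret bound.

**All arms allowed.** Let $t=do(\mathbf V\setminus\mathbf T_0=\mathbf 1)$. In every model, all arms of gap $q\varepsilon$ described in Lemma 10 have the same mean as $t$. We claim that every $\mathcal P'\in\Lambda_{\mathcal A}$ satisfies
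$$\mu'_t>1/2\quad\Longrightarrow\quad\mathrm{KL}(P_t\|P'_t)\ge q\varepsilon.\tag{10}$$

Let $t_\star$ extend $t$ by $do(Z=\star)$. It is optimal, so $P'_{t_\star}=P_{t_\star}$. Since $\mathbf B$ precedes $Z$, the law of $\mathbf B$ is the same under $P_t$ and $P'_t$.

Fix $\mathbf v$ in the support of $P_t$ with $F=1$. Let $b$ extend $t$ by setting $\partial\mathbf L\cap\mathbf B$ as in $\mathbf v$, and by setting the rest of $\partial\mathbf L\cap\mathbf T_0$ to values with flag $1$. This arm is optimal by Case 3, so $P'_b=P_b$. By (4), it gives positive probability to $\mathbf v_{\mathbf B\cup\{Z\}}$.

Put $\mathbf E=\mathbf C\cap(\mathbf B\cup\{Z\})$ and $\mathbf D=\mathbf E\setminus\partial\mathbf L$. By (5), $Q[\mathbf D](\mathbf v)$ is a product of conditional probabilities of $P_b$. Likewise, $Q[\mathbf B\setminus\mathbf C](\mathbf v)$ is a product of conditional probabilities of $P_{t_\star}$. Both factors are therefore the same in $\mathcal P'$.

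Let $u$ be the value of $U_{\mathbf C}$ recorded in $v_Z$. In $\mathcal P^\varepsilon$, the equation of $Z$ holds at $\mathbf v$ only if $U_{\mathbf C}=u$. Conversely, since $\mathbf v$ is in the support of $P_t$, all equations of $\mathbf E$ hold at $\mathbf v$ when $U_{\mathbf C}=u$. As $Z\in\mathbf D\subseteq\mathbf E$, we get $Q[\mathbf D](\mathbf v)=Q[\mathbf E](\mathbf v)$. With all factors evaluated at $\mathbf v$, (4) now gives
$$P'_t(\mathbf v_{\mathbf B\cup\{Z\}})=Q'[\mathbf E]\,Q'[\mathbf B\setminus\mathbf C]\le Q'[\mathbf D]\,Q'[\mathbf B\setminus\mathbf C]=Q[\mathbf E]\,Q[\mathbf B\setminus\mathbf C]=P_t(\mathbf v_{\mathbf B\cup\{Z\}}).\tag{11}$$

Let $\omega$ be the mass that $P'_t$ puts outside the support of $P_t$. On that support, (9) holds, $F$ is a function of $\mathbf B$, and $\xi$ is a function of $Z$. Use the law of $\mathbf B$ for the outcomes with $F=0$, and (11) for those with $F=\xi=1$. This gives
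$$\mu'_t\le\frac{1-q}2+q\Big(\frac12-\varepsilon\Big)+\omega=\frac12-q\varepsilon+\omega.$$
So $\mu'_t>1/2$ forces $\omega>q\varepsilon$. Since $\mathrm{KL}(P_t\|P'_t)\ge-\ln(1-\omega)\ge\omega$, (10) follows.

Give weight $1/(q\varepsilon)$ to $t$, and weight $1/(2\Delta_a^2)$ to each arm with gap at least $1/8$. By (2), (10) and Lemma 10, this vector is feasible. Thus $C_{\mathcal A}(\mathcal P^\varepsilon)\le1+4|\mathcal A|$ for every $\varepsilon$. ∎

## E Proof of Theorem 6

Put $m=n-3$. The directed edges are $A_i\to Z$ for $1\le i\le m$, together with $Z\to M\to Y$. The c-components are the cliques $\{A_1,\dots,A_m,Z,Y\}$ and $\{M\}$.

The POMISs are $\{M\}$ and all subsets of $\mathbf A=\{A_1,\dots,A_m\}$. The only other MIS is $\{Z\}$, which is a PIMIS. Call an arm whose touched set lies in $\mathbf A$ an *$\mathbf A$-arm*.

The response variables are the natural value $\mathbf A^\circ$, the responses $Z_x$ to $\mathbf A=x$, the responses $M_0,M_1$ to $Z$, and the responses $Y_0,Y_1$ to $M$. Consider the open set of their distributions defined by
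$$0.45<\mathbb P(Y_1=1)<0.5,\qquad\mathbb P(Y_0=1)<0.3,\qquad\mathbb P(Y_0=1\text{ or }Y_1=1)>0.73,$$
$$\mathbb P(M_z=z)>0.9\ \ (z=0,1),\qquad\mathbb P(Z_x=0\text{ for all }x)>0.99.$$
It is nonempty, since $\{Y_1=1\}$ and $\{Y_0=1\}$ may be disjoint events of probabilities $0.48$ and $0.28$.

In any model, an $\mathbf A$-arm $a$ gives the same reward as $do(Z=0)$ whenever it produces $Z=0$. Thus
$$|\mu_a-\mu_{do(Z=0)}|\le P_a(Z=1).\tag{12}$$
Relative to $do(M=1)$, the arm $do(M=0)$ loses more than $0.15$, and $do(Z=0)$ loses more than $0.135$. By (12), every $\mathbf A$-arm loses more than $1/8$. So $do(M=1)$ is the unique optimal arm of $\mathcal I$.

**Upper bound.** Adding $do(M=1)$ to an $\mathbf A$-arm $a$ gives an optimal arm. It belongs to $\mathcal J$: take $\mathbf K=\{Y\}$, and let $\mathbf D$ consist of $Z$ and the untouched members of $\mathbf A$. In every model, it gives $Z$ the same law as $a$ does. Hence every $\mathcal P'\in\Lambda_{\mathcal J}$ has $P'_a(Z=1)<0.01$ for all $\mathbf A$-arms.

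By (12), such a $\mathcal P'$ satisfies $\mu'_{do(M=0)}>\mu_*$ or $\mu'_{do(Z=0)}>\mu_*-0.01$. Applying (2) to these two arms gives
$$C_{\mathcal J}\le\frac1{2(0.15)}+\frac{0.135}{2(0.125)^2}<8.$$
Here we used that $\Delta/(\Delta-0.01)^2$ is decreasing for $\Delta>0.01$.

**Lower bound.** Let $\mathcal S\supseteq\mathcal I$ consist of all arms whose touched set is an MIS. At least $2^m-9$ values $x$ have $\mathbb P(\mathbf A^\circ=x)\le0.1$. For each such $x$, define $\mathcal P^x$ as follows. Add an independent coin with success probability $0.9$ to the exogenous variable of the large component. When the coin succeeds and $\mathbf A^\circ\ne x$, replace $Z_x$ by $Y_1$.

This does not change the law of any arm that leaves $\mathbf A$ untouched. In particular, it does not change any arm of $\mathcal S_*$.

Under $do(\mathbf A=x)$, the reward is $1$ whenever the replacement occurs, $M=Z$, and one of $Y_0,Y_1$ equals $1$. The mean of this arm therefore exceeds $0.9\cdot0.9\cdot0.63>0.5$. Hence $\mathcal P^x\in\Lambda_{\mathcal S}$.

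For an $\mathbf A$-arm $a$, the laws $P_a$ and $P^x_a$ agree on outcomes with $\mathbf A\ne x$. Moreover $P^x_a\ge P_a/10$ everywhere. Thus
$$\mathrm{KL}(P_a\|P^x_a)\le P_a(\mathbf A=x)\ln10.$$
Summing the constraints (1) over the chosen $x$ shows that every feasible vector puts total weight at least $(2^m-9)/\ln10$ on $\mathbf A$-arms. Their gaps exceed $1/8$, and $8\ln10<19$. Therefore
$$C_{\mathcal I}\ge C_{\mathcal S}\ge\frac{2^m-9}{19}.\qqu∎$$
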